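\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[Fast mixing with equi-energy jumps]{A short proof of fast mixing
for Metropolis chains with equi-energy jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bassetti and Leisen proved that jumps inside energy levels give the
Metropolis algorithm a spectral gap of order at least $N^{-3}$ for the
mean field Ising model, at every temperature, and of order at least
$N^{-6}$ for the mean field Blume--Emery--Griffiths model, under a
unimodality hypothesis. We prove both results by one elementary argument,
which needs no chain decomposition theorem and no Poincar\'e inequality.
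By symmetry, the only eigenfunctions that require work take few values,
and for these it suffices to sum the eigenvalue equation over a level set.
The same argument improves $N^{-6}$ to $N^{-4}$ and, at fixed temperature,
$N^{-3}$ to $N^{-2}$.
\end{abstract}

\maketitle

\section{Introduction}

The Metropolis algorithm \cite{Met} samples from a probability $\pi$ on a
finite set $\X$. From the state $x$ it draws a candidate $y$ according to a
symmetric proposal chain, and it accepts $y$ with probability
$\min(1,\pi(y)/\pi(x))$. The spectral gap of the resulting chain controls
both its speed of convergence and the variance of its ergodic averages.
When $\pi$ has several peaks and the proposal is local, the gap can be
exponentially small in the dimension $N$. This happens for the mean field
Ising model at low temperature (see, e.g., \cite{MP}).

Among the remedies are the equi-energy sampler of \cite{KZW} and the small
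world chains of \cite{GK}. Bassetti and Leisen \cite{BL} combined the two
ideas by adding, to the local proposal, jumps along the symmetries of the
energy. Their main result, Propositions 5.3 and 6.4 of \cite{BL}, is a
polynomial lower bound on the gap of the new chain for the mean field Ising
and Blume--Emery--Griffiths (BEG) models. Its proof applies the
decomposition theorem of Caracciolo, Pelissetto and Sokal (see \cite{MR})
twice for the first model and three times for the second. The transition
probabilities of the auxiliary chains are computed, and their spectra are
estimated by the path inequality of \cite{DS} and by Gershgorin's theorem.

We know of no other proof for these chains, but related ones have been much
studied. The Glauber dynamics of the mean field Ising model modulo the
global spin flip is analysed by coupling in \cite{LLP}, and the order of its
gap is found in \cite{DLP}. Recently Bandeira, Chen and R\"odder \cite{BCR}
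recovered that order by stochastic localization and a Poincar\'e inequality
for symmetric functions. These finer methods reach the correct exponent at
fixed temperature, which we do not attempt. Chains averaged over a group are
related to their projections on the orbits in \cite{CLW,Choi}. For the BEG
model, the Glauber dynamics and the swapping algorithm are treated in
\cite{KOT} and \cite{EKLV}.

Here we prove the two bounds of \cite{BL}, in a stronger form, using only
the spectral theorem for symmetric matrices. The point is that the chain
preserves three orthogonal spaces of functions, so that no decomposition
theorem is needed. On two of them the jumps give the bound at once. On the
third the functions take few values, so that the gap is bounded
\emph{linearly} by a conductance, and this is estimated by walking towards
a mode. No restricted or projected chain has to be constructed.

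The separate ingredients have precedents. Splitting a spectrum by symmetry
is classical, see \cite{BDPX} and, for group averages,
\cite[Lemma 2.6]{BCR}. That Cheeger's inequality becomes linear for
functions with few values is observed in \cite[Section 1.6]{KLLOT}; see also
\cite{Ken}. Walking towards the mode is the usual way to exploit
unimodality, as in \cite{DSC} and \cite[Lemma A.1]{BL}. From \cite{BL} we
keep the ratio test for unimodality and the slicing of the BEG model by the
number of nonzero spins. Our treatment of the slices is in the spirit of
isoperimetric estimates for product graphs \cite{CT}.

Section \ref{S:strategy} defines the chain and Section \ref{S:prel} states
three lemmas, two of which are tried on a toy example in Section
\ref{S:warm}. Sections \ref{S:ising} and \ref{S:beg} contain the results for
the two models. Complete proofs are in the Appendix.

\section{A general strategy}\label{S:strategy}

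Let $N\ge2$ be even, let $\X$ be $\{-1,1\}^N$ or $\{-1,0,1\}^N$, and put
\[
S(x)=\sum_{i=1}^N x_i,\qquad R(x)=\sum_{i=1}^N x_i^2 .
\]
Let $\G$ be the group generated by the permutations of the coordinates and
by $x\mapsto-x$. Its \emph{orbits} are obtained by fixing $|S|$ and $R$.
The orbits of the permutations alone are obtained by fixing $S$ and $R$,
and we call them \emph{cells}. The target $\pi$ will be positive and
constant on each orbit.

The local proposal $K_E$ picks a site uniformly and gives it a different
spin, chosen uniformly. The corresponding Metropolis chain $M_E$ commutes
with $\G$. To define the jumps, fix $p_1,p_2,p_3>0$ with sum $1$ and, on
every cell $C$, a symmetric, irreducible and aperiodic chain $K_C$. Set
$t_C=1-p_1$ if $S=0$ on $C$, and $t_C=p_3$ otherwise, and let
\[
J(x,y)=(1-p_1-t_C)\,\mathbf 1_{\{y=-x\}}+t_C\,K_C(x,y)\qquad(x\in C).
\]
The proposal of \cite{BL} is $p_1K_E+J$. It is symmetric, and moves inside
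an orbit are always accepted, so its Metropolis chain is
\begin{equation}\label{M}
M=p_1M_E+J .
\end{equation}

Each kind of move will take care of one kind of function. The chains $K_C$
damp the functions with mean zero on every cell. Among the functions
constant on cells, the flip damps the odd ones, and $M_E$ is needed only for
the even ones.

\section{Preliminaries}\label{S:prel}

Let $P$ be a chain on a finite set, reversible with respect to a positive
probability $\pi$. As in \cite{BL}, $\Gap(P)$ is the minimum of
$1-|\lambda|$ over the eigenvalues $\lambda$ of $P$ on the functions with
mean zero. A chain on one point has gap $1$. Write
\[
Q(A,B)=\sum_{x\in A,\,y\in B}\pi(x)P(x,y)=Q(B,A),\qquad \Phi(A)=Q(A,A^c).
\]
We shall look for constants $H>0$ such that suitable sets $A$ satisfy
\begin{equation}\label{iso}
\min\{\pi(A),\pi(A^c)\}\le H\,\Phi(A).
\end{equation}

\subsection{Eigenfunctions with few values}
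The first lemma is a form of the observation of \cite{KLLOT} recalled above.

\begin{lemma}\label{L:few}
Let $Pf=\mu f$, where $f\ne0$ has mean zero and takes at most $k+1$ values.
If every set $\{f\ge v\}$ satisfies \eqref{iso}, then $1-\mu\ge1/(kH)$.
\end{lemma}

\subsection{Unimodal sequences of sets}
A finite sequence is \emph{unimodal} if it is nondecreasing up to some
index, called a mode, and nonincreasing from there on.

\begin{lemma}\label{L:walk}
Let $B$ be the disjoint union of blocks $B_0,\dots,B_m$, whose masses
$\pi(B_j)$ are unimodal with mode $j^*$. Suppose that, for some $\delta>0$,
\[
Q(B_j,B_{j+1})\ge\delta\min\{\pi(B_j),\pi(B_{j+1})\}\qquad(0\le j<m).
\]
Then every union $D$ of blocks other than $B_{j^*}$ satisfies
\[
\pi(D)\le\frac m\delta\,Q(D,B\setminus D).
\]
In particular, if $B$ is the whole space, every union of blocks satisfies
\eqref{iso} with $H=m/\delta$.
\end{lemma}

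\subsection{Splitting by symmetry}
In the setting of Section \ref{S:strategy}, put
\[
\gamma=\min_C\,t_C\Gap(K_C).
\]
One always has $\gamma\le p_3$, with equality when every $K_C$ draws a
uniform point of $C$.

\begin{lemma}\label{L:split}
Suppose that there are at most $k+1$ orbits, and that every union of orbits
satisfies \eqref{iso} for $P=M_E$. Then
\[
\Gap(M)\ge\min\Big\{\frac{p_1}{kH},\,2p_2,\,\gamma\Big\}.
\]
\end{lemma}

\section{Warming up example}\label{S:warm}

The example of \cite[Section 4]{BL}, which is not needed later, shows the
mechanism. On $\{-N,\dots,N\}$ let $\pi(x)\propto\theta^{|x|}$ with
$\theta>1$, and let $P$ be the Metropolis chain of the simple random walk.
Consider the chain that moves from $x$ to $-x$ with probability
$\epsilon\in(0,1)$ and otherwise follows $P$. On odd functions it acts as
$(1-\epsilon)P-\epsilon I$, with eigenvalues at most $1-2\epsilon$. On even
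functions, which take at most $N+1$ values, it acts as
$(1-\epsilon)P+\epsilon I$. Lemma \ref{L:walk} applies to $P$ with
$B_j=\{j,-j\}$ and $\delta=1/2$. By Lemma \ref{L:few}, the second largest
eigenvalue of the chain is therefore at most
$1-\min\{2\epsilon,(1-\epsilon)/(2N^2)\}$.

\section{The mean field Ising model}\label{S:ising}

Take $\X=\{-1,1\}^N$ and, for $\beta>0$,
\[
\pi(x)\propto\exp\Big\{\frac{\beta}{2N}S(x)^2\Big\}.
\]
We need to know that the masses of the orbits are unimodal. We state this
for any number of spins and any coupling, so that it also serves in the next
section.

\begin{lemma}\label{L:uni}
Let $r\ge1$ and $a\in\mathbb R$. Under the probability on $\{-1,1\}^r$
proportional to $e^{aS^2}$, the law of $|S|$ on
$\{0\le s\le r:\ s\equiv r \bmod 2\}$ is unimodal.
\end{lemma}

This gives the first half of the main result.

\begin{proposition}\label{P:ising}
For every $\beta>0$, every even $N\ge2$ and every choice of the $K_C$,
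\[
\Gap(M)\ge\min\Big\{p_1\max\Big(\frac4{N^3},\frac{2e^{-2\beta}}{N^2}\Big),
\ 2p_2,\ \gamma\Big\}.
\]
\end{proposition}

With $C_0=\{S=0\}$, the lower bound in \cite[Proposition 5.3]{BL} is
\[
\frac{p_1}{32\,(N/2+1)^3}\,
\min\Big\{(1-p_1)\Gap(K_{C_0}),\ \frac{p_2p_3}{2}\min_{C\ne C_0}\Gap(K_C)\Big\}.
\]
This is smaller than each of $4p_1/N^3$, $2p_2$ and $\gamma$, so that result
follows, with its constant and uniformly in $\beta$.

Having a minimum in place of a product helps when the jumps are rare. For
uniform $K_C$, $N\ge4$ and $p_2=p_3=1/N$ we still get $\Gap(M)\ge2/N^3$,
whereas \cite{BL} obtains the order $N^{-5}$ for jump probabilities of this
size.

\section{The mean field Blume--Emery--Griffiths model}\label{S:beg}

Now take $\X=\{-1,0,1\}^N$ and, for $\beta,K>0$,
\begin{equation}\label{beg}
\pi(x)=\frac1Z\exp\Big\{-\beta R(x)+\frac{\beta K}{N}S(x)^2\Big\}.
\end{equation}
Let $q_N(r)=\pi(R=r)$ for $0\le r\le N$. Following \cite{BL}, where this
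sequence appears without normalization, let $\mathcal A$ be the set of pairs
$(\beta,K)$ such that $q_N$ is unimodal for all large $N$. The second half
of the main result is the following.

\begin{proposition}\label{P:beg}
Put $\alpha=e^{-\beta(1+4K)}$. Whenever $q_N$ is unimodal,
\[
\Gap(M)\ge\min\Big\{\frac{\alpha^2p_1}{11N^4},\,2p_2,\,\gamma\Big\}.
\]
For $(\beta,K)\in\mathcal A$ there is $c=c(\beta,K)\in(0,1]$ such that, for
every even $N\ge2$,
\[
\Gap(M)\ge\min\Big\{\frac{c\,p_1}{N^4},\,2p_2,\,\gamma\Big\}.
\]
\end{proposition}

Proposition 6.4 of \cite{BL} concerns uniform $K_C$, so that $\gamma=p_3$,
and asserts that $\Gap(M)\ge\tilde Cp_1^2/N^6$ on $\mathcal A$. (The constant
is written there as $\tilde C(\beta,K)$, but it includes a factor $p_2p_3$,
which comes from inequality (6.5) of that paper.) Our bound implies this. It
is at least $c\,p_1p_2p_3/N^4$ for all $N$, and it equals $c\,p_1/N^4$ as
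soon as $p_2,p_3\ge N^{-4}$.

It is conjectured in \cite{BL} that a polynomial bound holds for all
parameters off a critical curve. We close by noting that this fails on an
open set, so the hypothesis cannot simply be dropped. The obstruction is the
usual one near a first order transition, which also slows down the chains of
\cite{KOT,EKLV}.

\begin{proposition}\label{P:slow}
If $1\le K<2$, then $\Gap(M)\le2\,(3e^{-\beta(2-K)/4})^N$. This is
exponentially small when $\beta(2-K)>4\log3$.
\end{proposition}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{L:few}]
Let $u<v$ be consecutive values of $f$, and let $A=\{f\ge v\}$. Multiply
the identity $(1-\mu)f(x)=\sum_yP(x,y)(f(x)-f(y))$ by $\pi(x)$ and sum over
$x\in A$. The terms with $y\in A$ cancel by reversibility, so
\[
(1-\mu)\sum_{x\in A}\pi(x)f(x)
=\sum_{x\in A,\,y\notin A}\pi(x)P(x,y)\big(f(x)-f(y)\big)\ge(v-u)\,\Phi(A).
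\]
Since $f$ has mean zero, the sum on the left is at most
$\|f\|_\infty\min\{\pi(A),\pi(A^c)\}$. Thus \eqref{iso} gives
$v-u\le(1-\mu)H\|f\|_\infty$. Adding these inequalities, of which there are
at most $k$, and recalling that $f$ takes both signs, we get
\[
\|f\|_\infty\le\max f-\min f\le k(1-\mu)H\|f\|_\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:walk}]
Start from a block $B_j\subset D$ and walk towards $B_{j^*}$. The masses do
not decrease along the way, and some step leads from a block in $D$ to a
block outside $D$. That step shows that
$Q(D,B\setminus D)\ge\delta\pi(B_j)$. Now sum over the at most $m$ blocks of
$D$. For the last assertion, take for $D$ whichever of $A$ and $A^c$ misses
$B_{j^*}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:split}]
Among the functions constant on cells, let $V_+$ be the even ones and $V_-$
the odd ones. Both spaces are preserved by $M_E$, which commutes with $\G$.
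The operator $J$ is multiplication by $1-p_1$ on $V_+$, and by $p_3-p_2$ on
$V_-$, whose elements vanish where $S=0$. So $M$ preserves $V_+$ and $V_-$.
Being self-adjoint in $L^2(\pi)$, it also preserves
$V_0=(V_+\oplus V_-)^\perp$, the space of functions with mean zero on every
cell. It is therefore enough to bound $|\lambda|$ when $Mf=\lambda f$ and
$f$ is a unit vector with mean zero in one of the three spaces.

If $f\in V_-$, then by \eqref{M}
\[
|\lambda|\le p_1+|p_3-p_2|=1-2\min\{p_2,p_3\}\le1-\min\{2p_2,\gamma\}.
\]

If $f\in V_0$, bound separately the contributions of $M_E$, of the flip and
of the $K_C$ to $\lambda=\langle f,Mf\rangle$. For the flip use
$2|f(x)f(-x)|\le f(x)^2+f(-x)^2$ and $t_{-C}=t_C$. For $K_C$ use that $\pi$
is constant and $f$ has mean zero on $C$. This gives
\[
|\lambda|\le\sum_C\Big[p_1+(1-p_1-t_C)+t_C\big(1-\Gap(K_C)\big)\Big]
\|f\mathbf 1_C\|_2^2\le1-\gamma .
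\]

If $f\in V_+$, then $M_Ef=\mu f$ with $\lambda=1-p_1(1-\mu)$. As $f$ is
constant on orbits, Lemma \ref{L:few} gives $\lambda\le1-p_1/(kH)$. As
$\mu\ge-1$, we also have $\lambda\ge1-2p_1\ge-1+2p_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:uni}]
Let $w(s)=\binom r{(r+s)/2}e^{as^2}$. Then
\[
\frac{w(s+2)}{w(s)}=\frac{r-s}{r+s+2}\,e^{4a(s+1)}=e^{\varphi(s+1)},
\qquad\varphi(u)=4au-2\artanh\frac u{r+1}.
\]
The function $\varphi$ is concave on $[0,r+1)$ and vanishes at $0$, so once
negative it stays negative. Hence $w$ is unimodal. The law of $|S|$ is
proportional to $w$, except that the term $s=0$, if present, is halved.
Lowering the first term of a unimodal sequence leaves it unimodal.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:ising}]
Take $P=M_E$. The orbits $B_j=\{|S|=2j\}$, $0\le j\le N/2$, have unimodal
masses by Lemma \ref{L:uni}. Let $j<N/2$. From a point of $B_j$ at least one
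of the $N$ local moves leads to $B_{j+1}$, and it is always accepted. From a
point of $B_{j+1}$ at least half of them lead to $B_j$, and each is accepted
with probability $e^{-2\beta(2j+1)/N}\ge e^{-2\beta}$. So Lemma \ref{L:walk}
holds with $\delta=\max\{1/N,e^{-2\beta}/2\}$. Apply Lemma \ref{L:split}
with $k=N/2$ and $H=N/(2\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:beg}]
Take $P=M_E$. A local move changes $R$ by at most $1$ and $S^2$ by at most
$4N$, so each of the $2N$ local moves is performed with probability at least
$\alpha/(2N)$. Call $Y_r=\{R=r\}$ a \emph{row}. By Lemma \ref{L:uni} with
$a=\beta K/N$, the orbits in a row, ordered by $|S|$, have unimodal masses.
Fix a modal orbit in each row.

Let $A$ be a union of orbits. Let $A'$ be the union of the rows whose modal
orbit lies in $A$, and let $D=A\,\triangle\,A'$. We use Lemma \ref{L:walk}
inside the rows to bound $\pi(D)$, and across the rows to deal with $A'$.

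The set $D\cap Y_r$ is whichever of $A\cap Y_r$ and $A^c\cap Y_r$ misses the
modal orbit. It is empty for $r\le1$, when the row is a single orbit. From a
point of $Y_r$ with $|S|\ge2$, at least $r/2$ sign changes lower $|S|$ by
$2$. For $r\ge2$, Lemma \ref{L:walk} thus applies to $B=Y_r$ with $m\le r/2$
and $\delta=\alpha r/(4N)$. Summing over $r$,
\begin{equation}\label{inside}
\pi(D)\le\frac{2N}\alpha\sum_rQ(A\cap Y_r,A^c\cap Y_r)
\le\frac{2N}\alpha\,\Phi(A).
\end{equation}

A point of $Y_r$ has $2(N-r)$ local moves to $Y_{r+1}$, and a point of
$Y_{r+1}$ has $r+1$ local moves to $Y_r$. One of these two numbers is at
least $2N/3$. If $q_N$ is unimodal, Lemma \ref{L:walk} thus applies to the
blocks $Y_0,\dots,Y_N$ with $\delta=\alpha/3$, and $A'$ satisfies
\eqref{iso} with $H=3N/\alpha$.

A pair $\{x,y\}$ separated by $A'$ is either separated by $A$ or has a point
in $D$, so $\Phi(A')\le\Phi(A)+\pi(D)$. Together with \eqref{inside}, this
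gives
\[
\min\{\pi(A),\pi(A^c)\}\le\pi(D)+\frac{3N}\alpha\big(\Phi(A)+\pi(D)\big)
\le\frac{11N^2}{\alpha^2}\,\Phi(A).
\]
There are $(N/2+1)^2\le N^2+1$ orbits, so the first assertion follows from
Lemma \ref{L:split}.

If $(\beta,K)\in\mathcal A$, only finitely many $N$ remain. For each of them
$M_E$ is irreducible, so \eqref{iso} holds for all sets with some finite
$H=H(\beta,K,N)$. Lemma \ref{L:split} then gives the second assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:slow}]
Take $P=M$ and $A=\{R\le N/2\}$. Since $M$ changes $R$ by at most $1$, and
$|S|\le R$, formula \eqref{beg} gives
\[
\Phi(A)\le\pi(R=N/2)\le3^Ne^{-\beta(2-K)N/4}/Z .
\]
As $K\ge1$, the points $(0,\dots,0)\in A$ and $(1,\dots,1)\in A^c$ both have
mass at least $1/Z$, so $\pi(A)\pi(A^c)\ge1/(2Z)$. Finally, the Rayleigh
quotient of $\mathbf 1_A-\pi(A)$ shows that
$\Gap(M)\le\Phi(A)/(\pi(A)\pi(A^c))$.
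\end{proof}

\end{document}
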